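\documentclass{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\bf The Optimal Efficiency of Equal-Volume Pooled Testing\\ with Precise Quantitative Assays at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled testing with a quantitative assay is used to find the individuals whose values exceed a cutoff (failures). We study the least number of assays per individual over all strategies that mix equal volumes, including adaptive strategies with overlapping pools. The assay has lognormal error with log-scale standard deviation $\sigma\to0$. Failures have prevalence $p$ at most a power of $\sigma$ and values with a bounded density, the values of non-failures are negligible, and sensitivity and positive predictive value must tend to one. Let $\mathrm H(Z\mid S)$ be the entropy of failure status given a risk score. Under regularity conditions, we show that the optimum is asymptotic to
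\[
p+\frac{\mathrm H(Z\mid S)}{\log(1/\sigma)}
\]
in each of three cases: (i) all risks are at most $\sigma^{1.21}$, and the strategy is unrestricted; (ii) each sample enters at most $\sigma^{-o(1)}$ pools; (iii) all risks are at most $\sigma$, and the pools are fixed in advance. One round of testing attains this value. The lower bound rests on the integrality of the minors of the pooling matrix, and it needs some condition: for $p=\sigma^h$ with $h<1$, we construct a one-round design that beats it. Finally, if $p$ is a power of $\sigma$, there is no marker, and each sample enters at most a fixed number $\Delta\ge2$ of pools, the optimum is $\max\{p,(p\sigma)^{1-1/\Delta}\}$ up to a factor $\sigma^{o(1)}$.
\end{abstract}

\section{Introduction}

Pooled testing saves assays by testing mixtures of samples when the condition of interest is rare \citep{dorfman}. For error-free \emph{qualitative} assays the limit of these savings is well understood. At low prevalence $p$, about $p\log_2(1/p)$ assays per individual are necessary and sufficient \citep{ajs}. This counting bound is the benchmark for all pooling strategies with binary results.

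A \emph{quantitative} assay reports a load $V\ge0$, and the condition of interest is that $V$ exceeds a cutoff $C$. In HIV care, for example, a high viral load signals treatment failure. Three strategies have been developed for this setting. Mini-pooling (MP) retests every member of a positive pool. Mini-pooling with algorithm (MPA) retests the members one at a time and subtracts each result from the pool total until the remainder is small \citep{may}. Marker-assisted MPA (mMPA) does so in the order given by a risk score \citep{liu17}. \citet{liu20} derived the efficiencies of the three strategies, proved that mMPA is the best of them, and compared their accuracy under multiplicative assay error. Their analysis does not say how far these strategies are from the best possible one. They also noted that an analytical link between the strength of a risk score and efficiency was missing.

Related work treats particular designs or other models. Pooled PCR with varying loads has been approached by compressed sensing, semi-quantitative testing and statistical inference on fixed designs \citep{ghosh,nambiar,sheikh}. Quantitative group testing assumes that all positive samples have the same known load; see \citet{li} for noisy versions. For exact linear measurements with arbitrary real coefficients, one measurement per nonzero continuous load is asymptotically necessary and sufficient to recover the loads \citep{wu}. Closest to our problem are the support recovery results of \citet{reeves} and \citet{kp}, which allow unknown continuous amplitudes but concern non-adaptive designs with real or complex coefficients and additive noise. To our knowledge, no sharp lower bound for adaptive equal-volume pooling with unknown loads and assay error has been published.

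This paper makes four contributions. First, we identify the quantitative counterpart of the counting bound: one assay per failure, plus the entropy of the statuses divided by $\log(1/\sigma)$, where $\sigma$ is the relative assay error. Under the assumptions of Section~\ref{sec:not}, one round of testing attains this value, and no adaptive strategy improves on it if all risks are at most $\sigma^{1.21}$ or if each sample enters at most $\sigma^{-o(1)}$ pools. Second, it follows that in these cases the value of a risk score is determined by its mutual information with failure status. Third, we show that for one-round strategies without a marker the formula stops being optimal exactly at $p=\sigma$, on the scale of powers of $\sigma$. Fourth, we find the optimal exponent when each sample can be used only a fixed number of times, as in MP, MPA and mMPA.

Section~\ref{sec:not} gives the notation and assumptions. Section~\ref{sec:form} formulates three pooling strategies. Section~\ref{sec:eff} states the results on optimal efficiency, and Section~\ref{sec:comp} compares them with MP, MPA and mMPA. Illustrations and a discussion follow in Sections~\ref{sec:ill} and~\ref{sec:disc}. All proofs are in the Appendix.

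\section{Notations and Definitions}\label{sec:not}

\subsection{Notations}

There are $N$ individuals with independent and identically distributed pairs $(V_i,S_i)$. The load $V_i\ge0$ is unknown, and the risk score $S_i$ is observed. A constant score represents the absence of a marker. Write $Z_i=\mathbf 1(V_i>C)$ for the failure status, $r(S)=\Pr(Z=1\mid S)$ for the risk, and $p=\E\,r(S)$ for the prevalence.

A pool is a set $P$ of individuals whose samples are mixed in equal volumes. After multiplication by the pool size, its assay result is
\[
Y=\varepsilon\sum_{i\in P}V_i,\qquad \log\varepsilon\sim\mathrm N(0,\sigma^2),
\]
with a new independent error for each assay. This is the lognormal error model of \citet{liu20}. A \emph{strategy} chooses pools one after another and then classifies every individual. It may use the joint distribution of $(V,S)$, the scores, all earlier results and randomization. It is \emph{one-round} if its pools do not depend on any results. It uses \emph{$\Delta$ aliquots} if no individual enters more than $\Delta$ pools. Its \emph{efficiency} $\phi$ is the expected number of assays divided by $N$.

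\subsection{Assumptions and Definition of Accuracy}

All limits are taken as $\sigma\to0$, and the distribution of $(V,S)$, the size $N$ and the strategy may depend on $\sigma$. Logarithms are natural, and $L=\log(1/\sigma)$. We assume throughout that $Np\to\infty$ and that the following hold for a constant $b\ge1$ and some $A=\sigma^{-o(1)}$. Enlarging $A$ if needed, we take $A\ge L$.
\begin{itemize}
\item[(A1)] Given $S$ and $Z=1$, the ratio $V/C$ has a density that is supported on $(1,A]$ and bounded by $A$.
\item[(A2)] Given $S$ and $Z=0$, the ratio $V/C$ has mean at most $A\,r(S)$ and variance at most $A\sigma^2r(S)$.
\item[(A3)] $e^{-A}\le p\le\sigma^{1/b}$, and $p^{b}\le r(S)\le p^{1/b}$.
\end{itemize}
Any fixed load distribution with bounded support and bounded density satisfies (A1). Assumption (A2) says that, in a pool expected to hold one failure, the fluctuation due to non-failures is hidden by the assay error. It holds in particular when non-failures have zero load. Assumption (A3) allows $p$ to be any positive power of $\sigma$, and also to be smaller than every such power.

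Let $\cZ$ be the set of failures and $\widehat\cZ$ the set classified as failures. Sensitivity and positive predictive value (PPV) are
\[
\mathrm{SENS}=\frac{\E|\cZ\cap\widehat\cZ|}{\E|\cZ|},\qquad
\mathrm{PPV}=\frac{\E|\cZ\cap\widehat\cZ|}{\E|\widehat\cZ|}.
\]
A strategy is \emph{accurate} if both tend to one. Equivalently, the expected number of misclassified individuals is $o(Np)$.

\section{Formulation of Three Pooling Strategies}\label{sec:form}

All three strategies are one-round. Their tuning parameters are specified in the Appendix.

\subsection{Block Pooling}

Individuals of similar risk are grouped into blocks, each expected to hold slightly fewer than $K$ failures. A block is tested in $M$ pools, and each member joins each pool with probability $1/2$. We subtract the mean contribution of non-failures from the results. We then classify as failures the smallest set of members whose loads can explain what remains, to within a tolerance. This is a version of the subspace decoder used for support recovery \citep{reeves,kp}.

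\subsection{Layered Pooling}\label{sec:layer}

A block is divided into groups that receive different integer weights. The groups are decoded from the heaviest to the lightest, as in power shaping with successive cancellation \citep{frg}. Weighted totals cannot be measured directly with equal volumes, so we obtain them for many blocks at once, as follows.

Suppose that we want one total from each block, with weights in $\{0,\dots,W\}$. Place $q^W$ blocks in the cells of the array $\{1,\dots,q\}^W$. Let $P_l(a)$ be the set of members of block $a$ whose weight is at least $l$, and test two kinds of pools.
\begin{itemize}
\item For each line in direction $l$, pool the sets $P_l(a')$ over all cells $a'$ on the line.
\item For each cell $a$, pool the sets $P_l(a')$ over all directions $l$ and all cells $a'\ne a$ on the line through $a$ in direction $l$.
\end{itemize}
Different lines through $a$ meet only at $a$, so all of these are equal-volume pools. Add the totals of the $W$ lines through $a$ and subtract the total of the pool for cell $a$. What remains is $\sum_l\sum_{i\in P_l(a)}V_i$, the desired weighted total. The cost is $1+W/q$ assays per block.

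\subsection{Value Matching}

Individuals are placed in $\Delta$-dimensional arrays of side $n$, and every axis-parallel line is tested, as in \citet{berger}. An individual is classified as a failure if its $\Delta$ results are all at least $C/2$ and nearly equal. The idea of comparing loads across the pools of an individual also appears in \citet{joly}.

\section{Optimal Test Efficiency}\label{sec:eff}

Define
\begin{equation}\label{eq:law}
\phi_0=p+\frac{\E[r(S)\log\{1/r(S)\}]}{\log(1/\sigma)}.
\end{equation}
The risks tend to zero uniformly, so the numerator is asymptotic to the conditional entropy $\mathrm H(Z\mid S)$.

\subsection{Efficiency of Block Pooling}

\begin{thm}\label{thm:upper}
Assume (A1)--(A3) and $Np\ge A^{16}$. Block pooling can be tuned so that it is accurate, uses $\sigma^{-o(1)}$ aliquots, and has $\phi\le(1+o(1))\phi_0$.
\end{thm}

A proof is given in Appendix~\ref{app:upper}.

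\subsection{The Matching Lower Bound}

Let $h^*=(1+\sqrt2)/2<1.21$. The following is our main result.

\begin{thm}\label{thm:lower}
Assume (A1)--(A3). An accurate strategy has $\phi\ge(1-o(1))\phi_0$ whenever one of the following conditions holds:
\begin{itemize}
\item[(i)] $r(S)\le\sigma^{h^*}$ almost surely;
\item[(ii)] the strategy uses $\sigma^{-o(1)}$ aliquots;
\item[(iii)] $r(S)\le\sigma$ almost surely, and the strategy is one-round.
\end{itemize}
Cases (i) and (iii) do not need (A2).
\end{thm}

Together with Theorem~\ref{thm:upper}, this shows that $\phi_0$ is the optimal efficiency in each case. In cases (i) and (ii), sequential testing therefore has no first-order advantage over a single round.

The proof is in Appendices~\ref{app:compare}--\ref{app:oneround}. Its idea is as follows. An assay carries about $\log(1/\sigma)$ nats of information, which accounts for the second term of \eqref{eq:law}. The first term says that a whole assay per failure is spent on learning its load, although only its status is wanted. A strategy could try to avoid this cost by measuring the loads coarsely. The information spent on loads is the logarithm of a determinant formed from the pooling matrix, and a nonzero minor of a zero--one matrix has absolute value at least one. So coarse measurement requires pools with large totals, and such pools carry less information. The proof weighs this loss against the gain.

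\subsection{Efficiency with Different Risk Scores}

Let $\mathrm I(Z;S)$ denote mutual information. The next statement follows at once from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{cor}\label{cor:score}
Let $Np\ge A^{16}$, and let $S^{(a)}$ and $S^{(b)}$ be two scores for the same population that both satisfy (A1)--(A3) and condition (i). Their optimal efficiencies satisfy
\[
\phi^{(b)}-\phi^{(a)}=\frac{\mathrm I(Z;S^{(a)})-\mathrm I(Z;S^{(b)})+o\{p\log(1/p)\}}{\log(1/\sigma)}.
\]
\end{cor}

\subsection{When the Prevalence Exceeds the Assay Error}

Without a marker and with $p=\sigma^h$, formula \eqref{eq:law} reads $\phi_0=(1+h)p$. The conditions of Theorem~\ref{thm:lower} cannot all be dropped.

\begin{thm}\label{thm:layer}
Assume (A1) and (A2), that there is no marker, and that $p=\sigma^h$ for a fixed $h\in(0,1)$. If $N$ grows fast enough, layered pooling can be tuned so that it is accurate and has $\phi\le(c_h+o(1))p$, where
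\[
c_h=\Bigl\{1-\tfrac12e^{-(1-h)/(2h)}\Bigr\}^{-1}<1+h.
\]
\end{thm}

A proof is given in Appendix~\ref{app:layer}. Combining this with case (iii) locates the transition exactly.

\begin{cor}
Assume (A1) and (A2), that there is no marker, that $p=\sigma^h$ for a fixed $h>0$, and that $N$ grows fast enough. The optimal efficiency of accurate one-round strategies is asymptotic to $(1+h)p$ if and only if $h\ge1$.
\end{cor}

\section{Comparison with MP, MPA and mMPA}\label{sec:comp}

MP, MPA and mMPA use two aliquots, whereas block pooling uses a growing number. The next result isolates the effect of this restriction.

\begin{thm}\label{thm:aliquot}
Assume (A1) and (A2), that there is no marker, and that $p=\sigma^h$ for a fixed $h>0$. Fix $\Delta\ge2$ and put $\phi_\Delta=\max\{p,(p\sigma)^{1-1/\Delta}\}$. Every accurate strategy that uses $\Delta$ aliquots, adaptive or not, has $\phi\ge\sigma^{o(1)}\phi_\Delta$. If $N$ grows fast enough, value matching can be tuned so that it is accurate and has $\phi\le\sigma^{-o(1)}\phi_\Delta$.
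\end{thm}

A proof is given in Appendix~\ref{app:aliquot}. For qualitative assays the corresponding order is $p^{1-1/\Delta}$; see \citet{gandikota}. Without a marker, the efficiency formulas of \citet{liu20} are at least of order $\sqrt p$ for every pool size, even with an error-free assay. With the same two aliquots the optimum is $\max\{p,\sqrt{p\sigma}\}$, up to a factor $\sigma^{o(1)}$. Thus subtraction within a pool improves on MP by at most a constant factor when non-failures have zero load, while matching values across pools improves the order.

\section{Illustrations}\label{sec:ill}

\emph{Example I (no marker).} Let $p=\sigma^2$. The optimum is $3$ assays per failure, whereas the entropy term of \eqref{eq:law} alone would suggest $2$. MPA needs at least of order $\sigma^{-1}$ assays per failure, and the best strategy with two aliquots needs $\sigma^{-1/2+o(1)}$. Now let $p=\sigma^{1/2}$. The optimum with $\sigma^{-o(1)}$ aliquots is $1.5$ assays per failure, and layered pooling needs fewer than $1.44$.

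\emph{Example II (strength of a score).} \citet{liu20} proposed Spearman's correlation between $S$ and $V$ as a measure of the strength of a score for mMPA. It does not measure the value of a score under optimal pooling. Let $p=\sigma^4$ and $\tau=C\sigma p^2$, and let $S$ be uniform on $(0,1)$. Suppose first that $r(S)=p$ and that non-failures have load $\tau S$. The correlation tends to one, yet the optimum is $5$ assays per failure, as it is without the score. Suppose next that non-failure loads are uniform on $(0,\tau)$ independently of $S$, and that $r(S)$ equals $p^{1/2}$ above a threshold and $p^2$ below it, with the threshold chosen to give prevalence $p$. The correlation tends to zero, yet the optimum falls to $3$ assays per failure.

\section{Discussion}\label{sec:disc}

Formula \eqref{eq:law} is a benchmark for pooling with quantitative assays. In the cases covered by Theorem~\ref{thm:lower}, a better assay or a better marker reduces its second term, and neither reduces its first. Corollary~\ref{cor:score} suggests that risk scores for efficient pooling be compared by their logarithmic loss in predicting failure.

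Two questions are left open. For adaptive strategies with unlimited aliquots and $p=\sigma^h$, we prove that \eqref{eq:law} is optimal when $h\ge h^*$ and not optimal when $h<1$; we do not settle the range $1\le h<h^*$. For $h<1$, Theorem~\ref{thm:layer} is only an upper bound.

The results are first-order limits, and we make no claim about the performance of our designs at a given assay precision. Block pooling is decoded by exhaustive search, and layered pooling needs an extremely large population. The model has no detection limit. Assumption (A1) excludes loads whose range grows as a power of $1/\sigma$. The upper bounds also use (A2), which excludes populations with many loads just below the cutoff. For those populations, \eqref{eq:law} remains a lower bound in cases (i) and (iii).

\appendix
\section{Appendix}

We take $C=1$ and write
\[
r_i=r(S_i),\qquad h_i=\frac{\log(1/r_i)}L,\qquad k=Np,\qquad \bar h=\frac{\E(r_1h_1)}p,\qquad \kappa=N\phi_0=k(1+\bar h).
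\]
By (A3), every $h_i$ is within a constant factor of $\kappa/k$, and $\kappa/k=O(A)$. Note that $\log A=o(L)$. The abbreviation w.h.p.\ means with probability $1-o(1)$.

\subsection{A Decoding Lemma}

For a matrix $G$, let $G_D$ denote its columns indexed by $D$. In this subsection, distances between vectors are in the supremum norm.

\begin{lem}\label{lem:decode}
Fix $\delta\in(0,1)$ and $\eta>0$. Let $A^{14}\le K\le n$, $K'\ge0$ and $M\le\sigma^{-o(1)}$ be integers such that $M'=M-K-K'$ satisfies
\begin{equation}\label{eq:rate}
\delta LM'\ge(1+\eta)K\log n.
\end{equation}
Fix a set $\cZ\subseteq\{1,\dots,n\}$ of size at most $K$ and a subspace $\cN\subseteq\mathbb R^M$ of dimension at most $K'$. Let $X=(X_i)_{i\in\cZ}$ have independent entries whose densities are supported on $[1/2,A]$ and bounded by $A$. Let $G$ be an independent $M\times n$ matrix of independent fair zero--one entries. Then w.h.p.\ the following holds. For every $y$ within $\sigma^\delta$ of $G_\cZ X+\cN$, the set $\cZ$ is the unique smallest $D$ for which $y$ is within $\sigma^\delta$ of $\spn(G_D)+\cN$.
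\end{lem}

\begin{proof}
Put $\rho=2(K+K'+1)\sigma^\delta=\sigma^{\delta-o(1)}$ and $s_0=K/L^2$. For $T\subseteq\cZ$, let
\[
Q(T)=\sup_z\Pr\Bigl(\Bigl|\sum_{i\in T}G_{1i}X_i-z\Bigr|\le\rho\Bigm|X\Bigr).
\]
Since $X_i>2\rho$, we have $Q(T)\le1/2$ for every nonempty $T$. We claim that w.h.p.\ $Q(T)=O(\rho)$ for all $T$ with $|T|\ge s_0$.

The inequality of \citet{esseen} states that $\sup_z\Pr(|\zeta-z|\le\rho)\le c_0\rho\int_{-1/\rho}^{1/\rho}|\E e^{\mathrm i\xi\zeta}|\,d\xi$ for every real random variable $\zeta$, with an absolute constant $c_0$. Hence, for all such $T$,
\[
Q(T)\le c_0\rho\int_{-1/\rho}^{1/\rho}\Psi(\xi)\,d\xi,\qquad \Psi(\xi)=\max_{|T|\ge s_0}\prod_{i\in T}|\cos(\xi X_i/2)|.
\]
Fix $|\xi|\ge1$, and call $i$ resonant if $\xi X_i/2$ is within $A^{-5}$ of $\pi\mathbb Z$. The resonant values in $[1/2,A]$ have measure at most $9A^{-4}$, so each $i$ is resonant with probability at most $9A^{-3}$. By the Chernoff bound, there are at least $s_0/2$ resonant indices with probability at most $2^{-s_0/2}$. Every other index has $|\cos(\xi X_i/2)|\le\exp(-A^{-10}/2)$. Since $s_0\ge A^{12}$, we obtain $\E\Psi(\xi)\le2e^{-A^2/4}\le\sigma^2$. By Markov's inequality the integral is at most $3$ w.h.p., which proves the claim.

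The set $\cZ$ itself has the required property. Suppose that $D\ne\cZ$ has it too, with $|D|\le|\cZ|$, and put $T=\cZ\setminus D\ne\emptyset$. Then $G_TX_T$ is within $2\sigma^\delta$ of $\cS=\spn(G_D)+\cN$. This subspace is independent of $G_T$ and has dimension $d\le K+K'$. We use a robust form of an argument of \citet{odlyzko}. Choose $d$ coordinates on which a basis of $\cS$ has a minor of largest absolute value. By Cramer's rule, on $\cS$ every other coordinate is a combination of these with coefficients in $[-1,1]$. So, given the chosen $d$ rows of $G_T$, every other coordinate of $G_TX_T$ must lie within $\rho$ of a prescribed value. This has probability at most $Q(T)^{M'}$.

At most $\{K(n+1)\}^s$ sets $D$ have $|T|=s$. By \eqref{eq:rate}, the number with $|T|<s_0$ is therefore at most $n^{4s_0}\le e^{4M'/L}$. The union bound gives
\[
e^{4M'/L}\,2^{-M'}+(n+1)^K\sigma^{(\delta-o(1))M'},
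\]
which tends to zero by \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a small $\eta>0$, and let $\delta=1-\eta$ and $K=\lceil A^{14}\rceil$. Stratify the individuals by $\lfloor\log(1/r_i)\rfloor$. Within each stratum, form blocks whose total risk lies in $[(1-\eta)K-1,(1-\eta)K]$. There are $O(A)$ strata, so the individuals left over have total risk $O(AK)=o(k)$. Classify them as non-failures. A block of size $n$ is tested in
\[
M=K+\lceil(1+\eta)K\log n/(\delta L)\rceil=O(A^{15})
\]
pools, given by a random matrix $G$. Every member $i$ satisfies $\log n\le Lh_i+1+\log K$. Summing over the blocks and taking expectations gives $\phi\le(1+O(\eta)+o(1))\phi_0$.

A given block has at most $K$ failures w.h.p. Let $\mu_i=\E(V_i\mid S_i,Z_i=0)$, which is $o(1)$, and let $X_i=V_i-\mu_i$ for failures. The vector of results minus $G\mu$ equals $G_\cZ X$ plus two errors. The first comes from the centered loads of non-failures, and its coordinates have variance at most $AK\sigma^2$ by (A2). The second is the assay error, whose coordinates have mean absolute value $O(\sigma AK)$. By Markov's inequality and a union bound over the $M$ pools, their sum is at most $\sigma^\delta$ in supremum norm w.h.p. Lemma~\ref{lem:decode} with $K'=0$ shows that the block is classified correctly w.h.p., uniformly over blocks.

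If the decoder finds no unique smallest set of size at most $K$, it reports no failures. The expected number of errors in a block is then $o(K)$, so the strategy is accurate. Letting $\eta\to0$ slowly completes the proof. \qed

\subsection{Inequalities That Hold for Every Strategy}\label{app:compare}

The method is a change of measure in the manner of \citet{vh}. If the results identify $\cZ$, then no short description can predict them well.

\paragraph{Setup.}
Fix an accurate strategy and an integer $m\ge k$. Stop the strategy after $m$ assays, with $\widehat\cZ=\emptyset$ if it has not finished, and add empty pools if it finishes early. Give each failure an independent fictitious load $U_i\in[0,1]$ drawn from the non-failure distribution given $S_i$, and put $U_i=V_i$ for non-failures. Given the scores, $U$ is independent of $\cZ$. For $i\in\cZ$ put $X_i=V_i-U_i\in(0,A]$. All densities below are conditional on the scores, on $U$ and on the randomization of the strategy. The density of a result is taken with respect to Lebesgue measure plus a unit mass at zero.

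The $t$th pool $P_t$ is now a function of $Y_1,\dots,Y_{t-1}$, and
\[
Y_t=\varepsilon_tT_t,\qquad T_t=U(P_t)+\sum_{i\in P_t\cap\cZ}X_i,\qquad U(P)=\sum_{i\in P}U_i.
\]
Let $\cE=\{t:P_t\cap\cZ\ne\emptyset\}$. We assume that $|\cE|=O(\kappa)$, both in expectation and w.h.p.; this holds in each application. For $t\in\cE$, let
\[
s_t=\lfloor\sqrt{T_t}\rfloor^2\ge1,\qquad x_t=\frac{\log s_t}{2L},\qquad B_{ti}=\frac{\mathbf 1(i\in P_t)}{\sigma s_t}.
\]
Then $0\le T_t-s_t\le3\sqrt{s_t}$ and $|P_t\cap\cZ|\le T_t\le4s_t$. For $I\subseteq\cE$, let $\rank(I)$ be the rank of the submatrix $B_{I,\cZ}$, and define
\[
f(I)=\frac1{2L}\log\det\bigl(\mathbf I+B_{I,\cZ}^\top B_{I,\cZ}\bigr).
\]
By the Cauchy--Binet formula, this determinant is the sum of the squares of all minors of $B_{I,\cZ}$, the empty one included. In particular, $f$ is nondecreasing in $I$.

\paragraph{Descriptions.}
A \emph{description} $\omega$ consists of a bounded number of objects of three kinds:
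\begin{itemize}
\item a set $D$ of individuals, with weight $\prod_{i\in D}r_i$;
\item a set $J\subseteq\{1,\dots,m\}$, with weight $(k/m)^{|J|}$;
\item a finite list of integers $(j_l)$, with weight $\prod_l(2+2|j_l|)^{-2}$.
\end{itemize}
Its weight $w(\omega)$ is the product of these. W.h.p.\ $\sum_ir_i\le2k$, and then the total weights of the three kinds are at most $e^{2k}$, $e^k$ and $3$. Hence $\sum_\omega w(\omega)=e^{O(k)}$.

Let $\Pi$ be the product of $\prod_{t\in\cE}(\sigma s_t)^{-1}$ and of the densities of $\varepsilon\,U(P_t)$ at $Y_t$ for $t\notin\cE$.

\begin{lem}\label{lem:change}
Assign to each description $\omega$ a sub-probability density $R_\omega$ for $Y=(Y_1,\dots,Y_m)$. W.h.p., if the strategy finishes within $m$ assays, then for all $\omega$,
\[
w(\omega)R_\omega(Y)\le\Pi\,\sigma^{\sum_{i\in\cZ}h_i+f(\cE)-o(\kappa)}.
\]
\end{lem}

\begin{proof}
W.h.p.\ we have
\begin{equation}\label{eq:typical}
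|\cZ|=(1+o(1))k,\qquad\sum_{i\in\cZ}h_i=k\bar h+o(\kappa),\qquad
\sum_{t\in\cE}\Bigl\{|\log\varepsilon_t|+\frac{(\varepsilon_t-1)^2}{\sigma^2}\Bigr\}\le\kappa\log A.
\end{equation}
The first two follow from Chebyshev's inequality. The third follows from Markov's inequality, because $\varepsilon_t$ is independent of the event $t\in\cE$. By accuracy, we may also assume that $\cZ$ and $\widehat\cZ$ differ in $o(k)$ individuals if the strategy finishes.

Let $\pi(\cZ)\le\prod_{i\in\cZ}r_i$ be the prior probability of $\cZ$, and let $p_\cZ$ be the density of $Y$ given $\cZ$. The function
\[
\nu(\cZ,y)=2^{-|\widehat\cZ(y)|}\prod_{i\in\cZ\setminus\widehat\cZ(y)}r_i\ \sum_\omega w(\omega)R_\omega(y)
\]
has total mass $e^{O(k)}$. By Markov's inequality, $\nu(\cZ,Y)\le e^{O(k)}\pi(\cZ)p_\cZ(Y)$ w.h.p. Therefore
\[
w(\omega)R_\omega(Y)\le\sigma^{\sum_{i\in\cZ}h_i-o(\kappa)}\,p_\cZ(Y)\quad\text{for all }\omega.
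\]

It remains to show that $p_\cZ(Y)\le\Pi\sigma^{f(\cE)-o(\kappa)}$. At the observed $Y$ the pools are fixed. So $p_\cZ(Y)$ is the integral, over possible values $X'$ of $X$, of the prior density of $X'$ times the likelihoods of the results. The prior density is at most $(2A)^{|\cZ|}\exp(-\|X'\|^2/2A^2)$. Let $T'_t$ be the total corresponding to $X'$, and put $e_t=4\max(1,\varepsilon_t)$. By (A1), $T'_t\le AT_t$, so both $T'_t$ and $Y_t$ are at most $Ae_ts_t$. Thus $|\log(Y_t/T'_t)|\ge|Y_t-T'_t|/(Ae_ts_t)$, and the likelihood of result $t\in\cE$ is at most
\[
\frac1{\sigma s_t\varepsilon_t}\exp\Bigl\{-\frac{(Y_t-T_t')^2}{2(Ae_t\sigma s_t)^2}\Bigr\}.
\]
The Gaussian integral over $X'$ gives
\[
p_\cZ(Y)\le\Pi\,A^{O(k)}\prod_{t\in\cE}\varepsilon_t^{-1}\ \det\bigl(\mathbf I+B_{\cE,\cZ}^\top\operatorname{diag}(e_t^{-2})B_{\cE,\cZ}\bigr)^{-1/2}.
\]
By Cauchy--Binet, the last factor is at most $\sigma^{f(\cE)}\prod_te_t$. By \eqref{eq:typical}, all the extra factors together are $e^{O(\kappa\log A)}=\sigma^{-o(\kappa)}$.
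\end{proof}

\begin{lem}\label{lem:master}
W.h.p., if the strategy finishes within $m$ assays, then $\rank(\cE)\ge(1-o(1))k$, and for every $I\subseteq\cE$ there is a set $H\subseteq\cZ$ with $|H|\le\rank(I)$ such that
\begin{equation}\label{eq:master}
\sum_{i\in\cZ\setminus H}h_i+f(\cE)-f(I)\le\sum_{t\in\cE\setminus I}(1-x_t)^++\frac{|\cE|\log(m/k)}L+o(\kappa).
\end{equation}
The error term is uniform in $I$.
\end{lem}

\begin{proof}
We describe the scales $s_t$ and the totals of the pools in $I$, and apply Lemma~\ref{lem:change}.

\emph{The scales.} We use Maurey's sampling argument \citep{pisier}. Put each $i\in\cZ$ in a set $\cZ_0$ independently with probability $X_i/(AL)$. Then $\widehat T_t=U(P_t)+AL|P_t\cap\cZ_0|$ has mean $T_t$ and variance at most $ALT_t$. So $|\widehat T_t^{1/2}-T_t^{1/2}|$ has mean at most $\sqrt{AL}\le A$. Put $j_t=\lfloor T_t^{1/2}\rfloor-\lfloor\widehat T_t^{1/2}\rfloor$. By Markov's inequality, some choice of $\cZ_0$ has $|\cZ_0|\le3|\cZ|/L$ and $\sum_{t\in\cE}|j_t|\le4A|\cE|$. The set $\cZ_0$ then has weight $\sigma^{o(\kappa)}$, and so does the list $(j_t)$, by Jensen's inequality. Together they determine $s_t$ from $P_t$, before $Y_t$ is seen.

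\emph{The totals in $I$.} Minimize $\sum_{i\in\cZ}\theta_i$ subject to $\theta\ge0$ and $B_{I,\cZ}\theta=B_{I,\cZ}X$. A basic optimal solution has a support $H$ with $|H|\le\rank(I)$, and $\sum_i\theta_i\le A|\cZ|$. So the list $(\lfloor\theta_i\rfloor)_{i\in H}$ has weight $\sigma^{o(\kappa)}$.

Let $\omega$ consist of $\cE$, $\cZ_0$, $H$, these two lists, and a zero--one list that marks $I$ within $\cE$. Then
\begin{equation}\label{eq:weight}
w(\omega)\ge(k/m)^{|\cE|}\,\sigma^{\sum_{i\in H}h_i+o(\kappa)}.
\end{equation}

\emph{The density.} For any description of this form, let $R_\omega$ be the density of the following simulation. Draw independent $\theta_i'\sim\mathrm N(\lfloor\theta_i\rfloor,1)$ for $i\in H$. Run the strategy, and answer pool $t$ with
\[
\begin{cases}
\varepsilon\,U(P_t)&\text{if }t\notin\cE,\\
\mathrm N(s_t,\ s_t+\sigma^2s_t^2)&\text{if }t\in\cE\setminus I,\\
\mathrm N\bigl(U(P_t)+\sum_{i\in P_t\cap H}\theta_i',\ \sigma^2s_t^2\bigr)&\text{if }t\in I.
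\end{cases}
\]
Abort if an answer is negative or the description is inconsistent, for example if it gives $s_t=0$.

Evaluate $R_\omega$ at the observed $Y$ for the description constructed above. The pools in $I$ contribute a Gaussian density. The determinant of its covariance is at most $\sigma^{-2f(I)}\prod_{t\in I}(\sigma s_t)^2$, since $H\subseteq\cZ$. Taking $\theta'=\theta$ shows that its quadratic form is at most $|H|+16\sum_{t\in I}(\varepsilon_t-1)^2/\sigma^2$. A pool in $\cE\setminus I$ has variance at most $2(\sigma s_t)^2\sigma^{-2(1-x_t)^+}$ and quadratic form at most $18+32(\varepsilon_t-1)^2/\sigma^2$. By \eqref{eq:typical},
\[
R_\omega(Y)\ge\Pi\,\sigma^{f(I)+\sum_{t\in\cE\setminus I}(1-x_t)^++o(\kappa)}.
\]
With \eqref{eq:weight} and Lemma~\ref{lem:change}, this proves \eqref{eq:master}.

\emph{The rank.} When $I=\cE$, a pool is in $\cE$ exactly when it meets $H$, because all $X_i$ are positive. The simulation can then decide whether $t\in\cE$ by itself, and $\cE$ can be left out of the description. The same argument gives $\sum_{i\in\cZ\setminus H}h_i=o(\kappa)$. Hence $\rank(\cE)\ge|H|\ge(1-o(1))k$.
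\end{proof}

Order $\cE$ by increasing $s_t$. Let $\cB$ be the set of pools whose row of $B_{\cE,\cZ}$ is not in the span of the preceding rows, so that $|\cB|=\rank(\cE)$. Put $\bar x_t=\min(x_t,1/2)$ and $I_x=\{t\in\cE:\bar x_t<x\}$. The first bound below is where equal volumes enter. Integrality is used in a similar way to control small eigenvalues in \citet{luck}.

\begin{lem}\label{lem:det}
For $0\le x\le1/2$,
\[
f(\cE)\ge\sum_{t\in\cB}(1-2\bar x_t),\qquad f(I_x)\le\sum_{t\in\cB\cap I_x}(1-\bar x_t)+\frac{2|\cE|}L.
\]
\end{lem}

\begin{proof}
The rows $t\in\cB$ with $x_t<1/2$ are linearly independent, so they have a nonzero maximal minor. This minor is a nonzero integer times $\prod_t(\sigma s_t)^{-1}=\prod_t\sigma^{-(1-2x_t)}$. Cauchy--Binet gives the first bound.

For the second, let $\beta_u$ denote row $u$ of $B_{\cE,\cZ}$, so that $\|\beta_u\|^2\le4/(\sigma^2s_u)$. Apply Gram--Schmidt, in order, to the rows in $\cB\cap I_x$. This gives an orthonormal basis $(q_t)$ of the row space of $B_{I_x,\cZ}$, in which $q_t$ is orthogonal to every row preceding $t$. Put $\nu_t=\sum_{u\in I_x}\langle\beta_u,q_t\rangle^2/\|\beta_u\|^2$, so that $\sum_t\nu_t=|I_x|$. Since $\sigma^2s_t\le1$ on $I_x$, Hadamard's inequality gives
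\[
\sigma^{-2f(I_x)}\le\prod_{t\in\cB\cap I_x}\Bigl(1+\frac{4\nu_t}{\sigma^2s_t}\Bigr)\le e^{4|I_x|}\prod_{t\in\cB\cap I_x}\frac1{\sigma^2s_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}, Cases (i) and (ii)}\label{app:adaptive}

Suppose that $\phi\le(1-2\eta)\phi_0$ along a subsequence, for a fixed $\eta>0$. By Markov's inequality, the strategy finishes within $(1-\eta)\kappa$ assays with probability at least $\eta$. Take $m=\lceil\kappa\rceil$. Then $|\cE|\le m$, and the term $|\cE|\log(m/k)/L$ in \eqref{eq:master} is $o(\kappa)$. In all three cases we obtain a contradiction by showing that, w.h.p., if the strategy finishes within $m$ assays then
\begin{equation}\label{eq:goal}
|\cE|\ge k\bar h+k-o(\kappa).
\end{equation}
Taking $I=\emptyset$ in \eqref{eq:master} gives
\begin{equation}\label{eq:top}
k\bar h+f(\cE)\le\sum_{t\in\cE}(1-x_t)^++o(\kappa).
\end{equation}

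\emph{Case (i).} Put $F(x)=f(\cE)-f(I_x)\ge0$. For $I=I_x$ we have $|\cZ\setminus H|\ge|\cB|-|\cB\cap I_x|$. Since every $h_i\ge h^*$, inequality \eqref{eq:master} gives
\[
h^*\,|\{t\in\cB:\bar x_t\ge x\}|+F(x)\le\sum_{t\in\cE:\ \bar x_t\ge x}(1-\bar x_t)+o(\kappa).
\]
Integrate this against $(1-x)^{-2}dx$ over $[0,1/2]$ and add \eqref{eq:top}. Because $1+\int_0^{y}(1-x)^{-2}dx=1/(1-y)$, every pool contributes at most $1$ to the right side. Hence
\begin{equation}\label{eq:integrated}
|\cE|\ge k\bar h+h^*\sum_{t\in\cB}\frac{\bar x_t}{1-\bar x_t}+F(0)+\int_0^{1/2}\frac{F(x)}{(1-x)^2}\,dx-o(\kappa).
\end{equation}
Let $x^*=1-1/h^*\in(0,1/2)$. Bound $F$ from below by Lemma~\ref{lem:det} on $[0,x^*]$, and by zero beyond $x^*$. Then \eqref{eq:integrated} gives $|\cE|\ge k\bar h+\sum_{t\in\cB}\psi(\bar x_t)-o(\kappa)$, where
\[
\psi(x)=\frac{h^*x}{1-x}+h^*(1-2x)-(1-x)\Bigl(h^*-\frac1{1-x}\Bigr)^+.
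\]
For $x\le x^*$, we have $\psi(x)=1+h^*x^2/(1-x)\ge1$. For $x\ge x^*$,
\[
\psi(x)=h^*\Bigl\{\frac1{1-x}+2(1-x)-2\Bigr\}\ge h^*(2\sqrt2-2)=1.
\]
Since $|\cB|\ge(1-o(1))k$, this proves \eqref{eq:goal}.

\emph{Case (ii).} By (A1) and (A2), $\sum_iV_i$ has mean at most $2Ak$, so it is at most $A^2k$ w.h.p. With $\Delta=\sigma^{-o(1)}$ aliquots, it follows that $\sum_{t\in\cE}s_t\le\Delta A^2k$. Jensen's inequality gives $\sum_{t\in\cE}\log s_t\le|\cE|\log(\Delta A^2)+k$, so $\sum_tx_t=o(\kappa)$. By Lemmas~\ref{lem:master} and~\ref{lem:det},
\begin{equation}\label{eq:fullcost}
f(\cE)\ge k-o(\kappa).
\end{equation}
Substituting this in \eqref{eq:top} proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:lower}, Case (iii)}\label{app:oneround}

We keep the setting of Appendix~\ref{app:adaptive} and prove \eqref{eq:goal}. Now every $h_i\ge1$, and the pools do not depend on $Y$. This lets us apply integrality to the columns of non-failures as well.

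Let $\cE'=\{t\in\cE:x_t\le1\}$, and let $B_i=(B_{ti})_{t\in\cE'}$ for $1\le i\le N$. Distances are Euclidean. Apply Gram--Schmidt to the columns $B_i$ with $i\in\cZ$, always choosing the longest residual, breaking ties by index, and stopping when all residuals have length at most one. Call the chosen individuals $i_1,\dots,i_n$, their residual lengths $\sigma^{-d_1}\ge\dots\ge\sigma^{-d_n}>1$, and the orthonormal vectors $q_1,\dots,q_n$. By Cauchy--Binet,
\begin{equation}\label{eq:pivots}
f(\cE)\ge\sum_{j=1}^nd_j.
\end{equation}
Let $\cS=\spn(q_1,\dots,q_n)$. For $v\in[0,1]$, let $g(v)$ be the dimension modulo $\cS$ of the span of all columns $B_i$, $1\le i\le N$, with $\dist(B_i,\cS)\le\sigma^{-v}$.

\emph{Step 1: many columns lie near $\cS$.} We show that, uniformly in $v\in[0,1]$,
\begin{equation}\label{eq:g}
|\cZ|-n+\sum_{j:\ d_j\le v}(1+d_j-v)\le v\,g(v)+o(\kappa).
\end{equation}
Let $H=\{i_j:d_j>v\}$, and let $\cS_H$ be the span of its columns. Let $\cW$ be the span of all columns within $\sigma^{-v}$ of $\cS_H$. Then $\cW$ contains $B_i$ for every $i\in\cZ$, and $\dim\cW\le n+g(v)$. Let $\Gamma$ be the symmetric matrix with eigenvalue $\sigma^{-2d_j}$ along $q_j$ for $i_j\in H$, eigenvalue $e^{2\lceil vL\rceil}$ on $\cW\cap\cS_H^\perp$, and eigenvalue zero on $\cW^\perp$. Given $\cE$ and the scales, $\Gamma$ is determined by $H$ and the two integers $\dim\cW$ and $\lceil vL\rceil$. Indeed, Gram--Schmidt within $H$ reproduces the same vectors, and the possible spaces $\cW$ are nested.

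Write $\|y\|_*^2=y^\top\Gamma^{-1}y$ for $y\in\cW$. Fix $i\in\cZ$, and let $\rho_j$ be the squared residual length of $B_i$ before step $j$. Then $\langle B_i,q_j\rangle^2=\rho_j-\rho_{j+1}$ and $\sigma^{-2d_j}\ge\max(\rho_j,1)$. Hence
\[
\|B_i\|_*^2\le1+\int_0^{\|B_i\|^2}\frac{du}{\max(u,1)}\le2+\log(1+\|B_i\|^2).
\]
Since $\sum_{i\in\cZ}\|B_i\|^2\le4m/\sigma^2$, Jensen's inequality gives $\sum_{i\in\cZ}\|B_i\|_*^2=O(kL)$. Sampling as in Lemma~\ref{lem:master}, we find $\cZ_1\subseteq\cZ$ with $|\cZ_1|\le3|\cZ|/L$ and
\begin{equation}\label{eq:maurey}
\Bigl\|\sum_{i\in\cZ}X_iB_i-AL\sum_{i\in\cZ_1}B_i\Bigr\|_*^2=O(A^4k).
\end{equation}

Let $\omega$ consist of $\cE$, the description of the scales from Lemma~\ref{lem:master}, the sets $H$ and $\cZ_1$, and the two integers. Its weight satisfies \eqref{eq:weight}. Under $R_\omega$, let the vector with entries $\{Y_t-U(P_t)\}/(\sigma s_t)$, $t\in\cE'$, be Gaussian with mean $AL\sum_{i\in\cZ_1}B_i$ and covariance $\mathbf I+A^4\Gamma$. Answer the other pools as in Lemma~\ref{lem:master} with $I=\emptyset$. At the observed $Y$, the quadratic form is $O(\kappa\log A)$ by \eqref{eq:typical} and \eqref{eq:maurey}. Also $(1-x_t)^+=0$ on $\cE\setminus\cE'$. Therefore
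\[
R_\omega(Y)\ge\Pi\,\sigma^{\sum_{j:\,d_j>v}d_j+v\{n+g(v)-|H|\}+o(\kappa)}.
\]
Lemma~\ref{lem:change}, inequality \eqref{eq:pivots} and $h_i\ge1$ now give \eqref{eq:g}.

Taking $v=0$ in \eqref{eq:g} gives $n\ge k-o(\kappa)$. Next, divide \eqref{eq:g} by $v$ and integrate over $[1/10,1]$. An index with $d=d_j\in[1/10,1]$ contributes $(1+d)\log(1/d)-(1-d)$. This is at least $1-d$, because $\log(1/d)\ge2(1-d)/(1+d)$. An index with $d_j<1/10$ contributes at least $\log10-9/10>1$, and an index with $d_j>1$ contributes $0>1-d_j$. Thus
\begin{equation}\label{eq:intg}
\int_0^1g(v)\,dv\ge\sum_{j=1}^n(1-d_j)-o(\kappa).
\end{equation}

\emph{Step 2: integrality.} Choose $g(1)$ columns that are linearly independent modulo $\cS$, greedily in order of their distance from $\cS$. Let $v_l\in[0,1]$ be the least value for which the $l$th distance is at most $\sigma^{-v_l}$. Exactly $g(v)$ of the $v_l$ are at most $v$, so $\sum_l(1-v_l)=\int_0^1g(v)\,dv$.

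These columns and $B_{i_1},\dots,B_{i_n}$ span a parallelepiped of volume at most $\sigma^{-\sum_jd_j-\sum_lv_l}$. They have a nonzero minor on some set $J\subseteq\cE'$ of $n+g(1)$ rows. As in Lemma~\ref{lem:det}, the volume is therefore at least $\sigma^{-\sum_{t\in J}(1-2x_t)}$. Comparing the two bounds and using \eqref{eq:intg},
\[
2\sum_{t\in\cE'}x_t\ge\sum_{j=1}^n(1-d_j)+\int_0^1g(v)\,dv\ge2\sum_{j=1}^n(1-d_j)-o(\kappa).
\]
Finally, \eqref{eq:top} and \eqref{eq:pivots} give
\[
|\cE'|\ge k\bar h+\sum_{j=1}^nd_j+\sum_{t\in\cE'}x_t-o(\kappa)\ge k\bar h+n-o(\kappa),
\]
which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:layer}}\label{app:layer}

By definition, $c_h/(c_h-1)=2e^{(1-h)/(2h)}>1+1/h$, so $1<c_h<1+h$. Put $x=(1-h)/2$ and $\gamma=2-c_h\in(0,1)$, and fix $c>c_h$. Then
\begin{equation}\label{eq:slack}
h\log\frac c{c-\gamma}<x,\qquad(c-1)(1-2x)>h(1-\gamma),
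\end{equation}
because both relations are equalities at $c=c_h$. By the first inequality, for a large fixed $J$ there are numbers $x=w_1>\dots>w_{J+1}=0$ with
\begin{equation}\label{eq:widths}
(c-j\gamma/J)(w_j-w_{j+1})>h\gamma/J,\qquad j=1,\dots,J.
\end{equation}

Let $K=A^{15}$ and $M=\lceil cK\rceil$. Put $K_j=\lfloor\gamma K/J\rfloor$ for $j\le J$, and $K_{J+1}=\lfloor(1-\gamma)K\rfloor$. A block consists of $J+1$ groups. Group $j$ has $\lfloor(1-1/A)K_j/p\rfloor$ members, and w.h.p.\ at most $K_j$ failures. Give it the weight $W_j=\lceil\sigma^{-w_j}\rceil$ and an independent fair zero--one matrix $G^{(j)}$ with $M$ rows. We want the $M$ weighted totals $\sum_jW_jG^{(j)}V^{(j)}$, where $V^{(j)}$ is the load vector of group $j$.

Obtain each of them by the construction of Section~\ref{sec:layer}, with $W=W_1$ and $q=\lceil AW\rceil$. This takes $(1+o(1))M$ assays per block, so $\phi\le(c+o(1))p$. Individuals who do not fit into a complete array are classified as non-failures; they are a vanishing fraction if $N$ grows fast enough. The pools used for one weighted total have combined expected load $O(WqAK)$. By Markov's inequality, the assay errors in all $M$ totals of a given block are at most $\sigma^{1-2x-o(1)}$ w.h.p. After the means $\mu_i$ are subtracted as in Appendix~\ref{app:upper}, the non-failures of the block contribute at most $\sigma^{1-x-o(1)}$ w.h.p.

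Decode the groups in order. At stage $j$, divide the totals by $W_j$, and let $\cN$ be the span of the columns of the failures in the earlier groups. This subspace is independent of $G^{(j)}$, has dimension at most $K_1+\dots+K_{j-1}$, and is known if the earlier stages succeeded. For $j\le J$, the later groups and the errors together contribute at most $\sigma^{w_j-w_{j+1}-o(1)}$. By \eqref{eq:widths}, Lemma~\ref{lem:decode} applies with $\delta$ slightly below $w_j-w_{j+1}$. For $j=J+1$, it applies with $\delta$ slightly below $1-2x$, by \eqref{eq:slack}.

Each block is thus classified correctly w.h.p. At most $K$ failures are reported per block, so the strategy is accurate. Letting $c\downarrow c_h$ slowly completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:aliquot}}\label{app:aliquot}

\emph{Lower bound.} Take $m=\lceil\max(k,2N\phi)\rceil$ in Appendix~\ref{app:compare}. Here $\kappa=(1+h)k$ and $|\cE|\le\Delta|\cZ|$, so the lemmas apply. With probability at least $1/2$, the strategy finishes within $2N\phi$ assays. The rank bound of Lemma~\ref{lem:master} then gives $2N\phi\ge(1-o(1))k$, and hence also $m=O(N\phi)$. The proof of \eqref{eq:fullcost} applies unchanged, so \eqref{eq:master} with $I=\emptyset$ gives
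\[
h+1\le\Delta\Bigl\{1+\frac{\log(m/k)}L\Bigr\}+o(1).
\]
That is, $m/N\ge(p\sigma)^{1-1/\Delta}\sigma^{o(1)}$. The two bounds together give $\phi\ge\sigma^{o(1)}\phi_\Delta$.

\emph{Upper bound.} Use arrays of side $n=\lfloor A^{-3}/\phi_\Delta\rfloor$, so that $\phi\le\Delta/n=\sigma^{-o(1)}\phi_\Delta$ and $np\le A^{-3}$. Individuals left outside the arrays are classified as non-failures. Within an array, classify an individual as a failure if its $\Delta$ results are at least $1/2$ and within $A^2\sigma$ of one another.

Consider a failure. W.h.p.\ its lines contain no other failure. By (A2), its results then differ by $O_P(A\sigma)$ from a common value that exceeds one. So the sensitivity tends to one.

Consider a non-failure. By (A2) and Chebyshev's inequality, its load exceeds $1/8$ with probability $O(Ap\sigma^2)=o(p)$. Condition on a load of at most $1/8$. Its $\Delta$ results are then independent. A line with no failure gives a result of at least $1/2$ only if its other members total more than $1/4$ or $\varepsilon\ge4/3$, which has probability $O(Anp\sigma^2)$. A line contains a failure with probability at most $np$, and in that case its result has density $O(A)$ by (A1). So each result is at least $1/2$ with probability $O(np)$, and lies in a given subinterval of $[1/2,\infty)$ of length $2A^2\sigma$ with probability $O(npA^3\sigma)$. The probability of a false positive is therefore at most
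\[
o(p)+O\bigl\{np\,(npA^3\sigma)^{\Delta-1}\bigr\}=o(p)+O(pA^{-3})=o(p),
\]
where we used $n^\Delta(p\sigma)^{\Delta-1}\le A^{-3\Delta}$. Hence the strategy is accurate. \qed

\end{document}
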